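\documentclass{article}
\usepackage{fullpage,amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem*{remarks}{Remarks}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\algo}{\textsc{PeerReview4All}}

\title{Beyond $1/\lambda$:\\ How Many Candidates Does Fair and Accurate Reviewer Assignment Need?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study max-min fair assignment of $\lambda$ reviewers to each paper when the quality of a review is a monotone transformation $f$ of a similarity score. The \algo{} algorithm of Stelmakh, Shah and Singh obtains a $1/\lambda$ fraction of the optimal fairness by building $\lambda$ candidate assignments without looking at $f$ and keeping the best one. We determine how far this design can be improved. Let $N$ be the number of distinct similarities. Any better ratio requires $\Omega(N)$ candidates, even with unlimited computation. More generally, if $\lambda\ge 2^{d+1}$, then any ratio above $1/\lambda^{1/(d+1)}$ requires $\Omega(N^{d+1})$ candidates, whereas $N^d\,\mathrm{polylog}\,N$ candidates always suffice for the ratio $1/(\lambda^{1/(d+1)}+1)$. For every $1<\alpha<\lambda$, the number of candidates needed for the ratio $1/\alpha$ is $N^{\Theta(\log\lambda/\log\alpha)}$, and for $\lambda=2$ we find the exponent exactly. Finally, we show that the same trade-off governs recovery of the top papers. In particular, choosing an assignment before the noise model is known can increase the required separation between papers by a factor of order $\sqrt\lambda$.
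\end{abstract}

\section{Introduction}

Large conferences match submissions to reviewers by algorithm, and the algorithm sees expertise only through similarity scores. These scores have no agreed scale. A similarity of $0.8$ should signal a better review than a similarity of $0.4$, but it does not say whether that review is worth two of the weaker ones or ten. Yet an assignment algorithm must make this comparison whenever it weighs one strong reviewer against several moderate ones.

\citet{pr4a} build this ambiguity into their formulation. They value a reviewer of similarity $s$ at $f(s)$, for an arbitrary monotone $f$, and maximize the total value received by the worst-off paper. Their \algo{} algorithm achieves a $1/\lambda$ fraction of the optimum, where $\lambda$ is the number of reviewers per paper. It first builds $\lambda$ \emph{candidate} assignments that do not depend on $f$, and then uses $f$ to select one. Later iterations help the other papers but leave the max-min value unchanged \citep[Sections 9.1 and 9.3.1]{pr4a}. Thus one short list serves every interpretation of the similarities, and a program chair can inspect it before committing to any of them.

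The authors ask whether the ratio $1/\lambda$ can be improved. The most direct way to improve their algorithm would be to generate more candidates, or better ones. We determine what this can achieve. Throughout, $N$ is the number of distinct similarity values.

Our first contribution shows that no short list does better than \algo{} in the worst case. On an instance with $m$ papers and $N=O(m)$, any ratio above $1/\lambda$ requires $m$ candidates. This remains true if $f$ is known to be a power $s\mapsto s^p$.

Our second and main contribution is the trade-off beyond this point, which has the shape of a staircase. Let $r=\lambda^{1/(d+1)}\ge2$ for an integer $d$. About $N^d$ candidates suffice to come within a factor $r+1$ of the optimum, but any factor below $r$ requires $\Omega(N^{d+1})$ candidates. The lower bound uses papers that compete for a pool of experts. The upper bound uses a multiscale description of $f$, since rounding $f$ to a fixed grid loses a constant factor.

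Third, we determine the order of the exponent for every factor $1<\alpha<\lambda$. For $\lambda=2$ we determine the number of candidates up to a constant factor for every $\alpha>1$. For $\lambda=3$, one candidate gives the ratio $1/3$, $\Theta(N)$ candidates are necessary and sufficient for every ratio in $(1/3,1/2]$, and higher ratios need $\Omega(N^2)$.

Fourth, we transfer the trade-off to the statistical model of \citet{pr4a}, in which $f$ is the precision of a review. This quantifies the value of their assumption that the noise model is known when the assignment is made.

All our bounds concern the existence of a list. The lower bounds need no complexity assumption, and the upper bounds are not efficient algorithms. We make no claim about the best polynomial-time ratio for a single given $f$.

Section~\ref{sec:lit} reviews related work and Section~\ref{sec:setting} states the problem. Section~\ref{sec:construction} describes our list of candidates. Sections~\ref{sec:approx} and~\ref{sec:stat} present the results on fairness and on accuracy. Section~\ref{sec:proofs} contains the proofs, and Section~\ref{sec:discussion} lists open problems.

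\section{Related literature}\label{sec:lit}

\noindent\textbf{Fair reviewer assignment.}
\citet{hartvigsen} maximize a threshold that the best reviewer of every paper must meet. \citet{garg} prove NP-hardness of a max-min objective and give an additive approximation. \citet{kobren} combine a fairness constraint with total similarity. \citet{cousins} allow uncertain affinities and seek one assignment with good worst-case total welfare. We instead ask for a set of assignments that competes with the optimum under every monotone reading of the scores.

\smallskip\noindent\textbf{Fair division.}
For fixed $f$, the problem is a constrained form of max-min allocation. That problem is NP-hard to approximate within a factor below $2$ \citep{bezakova}. Recently, \citet{azar} ruled out polynomial-time polylogarithmic approximations under the Almost-Exponential Time Hypothesis. The obstacle we study is a lack of information about $f$, and it persists with unlimited computation.

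\smallskip\noindent\textbf{Portfolios.}
A set of solutions that approximates every objective in a class is called a \emph{portfolio} by \citet{gupta}, whose work is the closest to ours and whose term we adopt. Portfolios of size one are simultaneous approximations \citep{goel}. These works vary the norm that aggregates costs \emph{across} individuals. For ordered norms, polynomial-size portfolios follow from the rounding of \citet{swamy}, and \citet{gupta} give a nearly polynomial lower bound. We keep the max-min aggregation and vary the scale on which each individual's items are valued.

\smallskip\noindent\textbf{Ordinal information.}
\citet{anshelevich} study metric matching when only the total order of the edge weights is known. \citet{amanatidis} trade value queries against approximation in voting by locating geometrically spaced thresholds, which also leads to $(d+1)$-th roots. Our simpler upper bound, Theorem~\ref{thm:all}(a), uses this kind of rounding together with a device from approximate Pareto sets \citep{py}: fix all coordinates but one and keep the extreme point in the last. Our sharper bound subdivides an interval only where a function rises, an idea familiar from adaptive approximation \citep{birman}.

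\section{Problem setting}\label{sec:setting}

\subsection{Preliminaries and notation}

An instance consists of $m$ papers, $n$ reviewers, a matrix $S=(s_{ij})\in[0,1]^{n\times m}$, a paper load $\lambda\ge2$ and a reviewer load $\mu$. A feasible assignment $A$ gives each paper $j$ a set $\mathcal R_A(j)$ of $\lambda$ distinct reviewers and gives each reviewer at most $\mu$ papers. We assume that the set $\mathcal A$ of feasible assignments is nonempty. We write $[\nu]=\{1,\dots,\nu\}$.

A \emph{transformation} is a nondecreasing function $f:[0,1]\to[0,\infty]$. As in \citet{pr4a}, the \emph{value} of paper $j$ is $\sum_{i\in\mathcal R_A(j)}f(s_{ij})$, and the \emph{fairness} of $A$ and its optimum are
\[
\Gamma_f(A)=\min_{j\in[m]}\sum_{i\in\mathcal R_A(j)}f(s_{ij}),\qquad \OPT_f=\max_{A\in\mathcal A}\Gamma_f(A).
\]
For each $f$, let $A_f$ be an optimal assignment. Let $A^\circ\in\mathcal A$ maximize $\min_j\max_{i\in\mathcal R_A(j)}s_{ij}$, which is the criterion of \citet{hartvigsen}.

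\subsection{Portfolio objective}

For $\alpha\ge1$, a set $\mathcal L\subseteq\mathcal A$ is an \emph{$\alpha$-portfolio} if
\[
\max_{A\in\mathcal L}\Gamma_f(A)\ \ge\ \OPT_f/\alpha\qquad\text{for every transformation }f.
\]
The set $\mathcal L$ may depend on the instance in any way. In this language, the first iteration of \algo{} builds a $\lambda$-portfolio with $\lambda$ members.

Let $P_\lambda(N,\alpha)$ be the least integer $P$ such that every instance with paper load $\lambda$ and at most $N$ distinct similarities has an $\alpha$-portfolio with at most $P$ members. Unless stated otherwise, asymptotic notation refers to $N\to\infty$ with the other parameters fixed.

To see why many candidates can be needed, take $\lambda=3$, $\mu=1$ and the instance in Table~\ref{tab:toy}. Fix a paper whose own reviewers have similarities $x>y=y$. Let $f$ equal $0$ on $[0,y]$, $1$ on $(y,x]$ and $3$ on $(x,1]$. Papers to its left get value $3$ from their three own reviewers, and papers to its right get value $3$ from their best one. The fixed paper gets value at most $1$ unless it receives the expert. So each of the four papers needs the expert under some $f$, and any three candidates lose a factor $3$.

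\begin{table}[ht]
\centering
\begin{tabular}{lcccc}
\toprule
& Paper $a$ & Paper $b$ & Paper $c$ & Paper $d$\\
\midrule
Shared expert & 1 & 1 & 1 & 1\\
First own reviewer & 0.6 & 0.7 & 0.8 & 0.9\\
Second and third own reviewers & 0.4 & 0.3 & 0.2 & 0.1\\
\bottomrule
\end{tabular}
\caption{Each paper has three reviewers of its own, whose similarity with the other papers is $0$.}
\label{tab:toy}
\end{table}

\section{Portfolio construction}\label{sec:construction}

We now describe the portfolio behind our main upper bound.

\subsection{Construction}\label{sec:steps}

The plan is to sort transformations into classes so that one optimal assignment serves a whole class. We record the shape of $f$ relative to the point where it first becomes large. We record this shape accurately only where $f$ grows quickly, and we record only the low-order bits of the point itself.

Fix an integer $d\ge1$ and set
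\[
r=\lambda^{1/(d+1)},\qquad Q=\Big\lceil\frac{\lambda\ln\lambda}{d+1}\Big\rceil,\qquad b=r^{1/Q},\qquad H=\lceil\log_2N\rceil .
\]
Then $b^{(d+1)Q}=\lambda$ and $1<b\le e^{1/\lambda}\le\lambda/(\lambda-1)$. Number the distinct similarities $1,\dots,N$ in increasing order and call these numbers \emph{levels}. We write $f(\ell)$ for the value of $f$ at level $\ell$, and put $f(\ell)=0$ for $\ell\le0$. Call $f$ \emph{normalized} if $\OPT_f=\lambda(r+1)$. For each normalized $f$ we define the following objects.

\begin{enumerate}
\item \textbf{Thresholds.} Let $\beta_f$ be the least level with $f(\ell)\ge1$ and $\tau_f$ the least level with $f(\ell)\ge\lambda$. Each is $N+1$ if there is no such level.
\item \textbf{Profile.} For $y\in\{0,\dots,2^H\}$, let
\[
\varphi_f(y)=\big\lfloor\log_b\max\{1,\ f(\tau_f-1-2^H+y)\}\big\rfloor .
\]
This function is nondecreasing, has $\varphi_f(0)=0$, and takes values in $\{0,\dots,(d+1)Q-1\}$.
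\item \textbf{Steep blocks.} A \emph{block of height} $\eta\in\{0,\dots,H\}$ is an interval $[i2^\eta,(i+1)2^\eta]\subseteq[0,2^H]$ with $i$ an integer. It is \emph{steep} if $\varphi_f$ rises by at least $Q$ between its endpoints. There are at most $d$ steep blocks of each height, and every block containing a steep block is steep.
\item \textbf{Sketch.} The \emph{marked} points are $0$, $2^H$ and the midpoints of the steep blocks of positive height. The \emph{sketch} of $f$ is the restriction of $\varphi_f$ to the marked points.
\item \textbf{Signature.} Let $\eta_f$ be the least height at which there are exactly $d$ steep blocks, and let $\eta_f=H+1$ if there is none. The \emph{signature} of $f$ consists of its sketch and the residue $\tau_f\bmod2^{\eta_f}$.
\end{enumerate}

For each signature that occurs, choose a normalized $f'$ with that signature for which $(\tau_{f'},\beta_{f'})$ is lexicographically largest. The portfolio $\mathcal L_d$ consists of the assignments $A_{f'}$ for these choices, together with $A^\circ$.

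\subsection{Example}

Take $d=1$, so that we may use about $N$ candidates. The obvious method scales the target fairness to $1$ and rounds all values down to a grid $\{0,x,1\}$ with $0<x<1$. Let $\kappa=\lceil1/x\rceil$, and suppose that $\kappa\le\lambda$. Consider a paper with $\kappa-1$ values just below $1$ and all other values just below $x$. Its rounded total is below $1$, but its true total approaches at least
\[
\kappa-1+\frac{\lambda-\kappa+1}{\kappa}\ \ge\ 2\sqrt{\lambda+1}-2 .
\]
If $\kappa>\lambda$, then $\lambda$ values just below $1$ give a loss approaching $\lambda$. So this method cannot certify a factor much below $2\sqrt\lambda$. It loses $\sqrt\lambda$ on the small values and $\sqrt\lambda$ again on the large ones.

The portfolio $\mathcal L_1$ achieves $\sqrt\lambda+1$. If two transformations with the same signature have the same threshold $\tau$, then the choice of $\beta$ controls the loss on small values. If their thresholds differ, then the residue makes the difference large enough to neutralize an entire steep block. Too little growth then remains for both losses to be large.

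\section{Approximation guarantees}\label{sec:approx}

We first consider the factor $\lambda$, then smaller factors, and then compare with earlier results.

\subsection{The factor $\lambda$}

\begin{proposition}\label{prop:first}
(a) On every instance, $\{A^\circ\}$ is a $\lambda$-portfolio.

(b) Conversely, for every $1\le\alpha<\lambda$ and every $m$, there is an instance with $m$ papers and $\lambda m+1$ reviewers on which every $\alpha$-portfolio has at least $m$ members. This holds even if the guarantee is required only for the transformations $f(s)=s^p$ with $p>0$.
\end{proposition}

\begin{remarks}
1. Part (a) is the argument of \citet{pr4a} for their first candidate. By part (b), the worst-case ratio of \algo{} is the best possible for any method that builds $o(m)$ candidates.

2. Randomization and spare capacity help little. Suppose that $K$ candidates are drawn at random and that each may exceed the reviewer loads $B$-fold. The proof shows that, for one of the powers, the list contains an $\alpha$-approximation with probability at most $KB/m$.
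\end{remarks}

\subsection{Beyond the factor $\lambda$}

Our main result locates each step of the trade-off to within an additive $1$ in the approximation factor.

\begin{theorem}\label{thm:main}
Let $\lambda\ge2$ and $d\ge0$ be integers, and let $r=\lambda^{1/(d+1)}$.

(a) For every $N$,
\[
P_\lambda(N,r+1)\ \le\ 1+2(2N)^d(\log_2N+3)^{\lambda\ln\lambda+d+1}.
\]

(b) Conversely, if $r\ge2$, then $P_\lambda(N,\alpha)=\Omega(N^{d+1})$ for every $1\le\alpha<r$.
\end{theorem}

\begin{remarks}
1. Enlarging the list from $N^d\,\mathrm{polylog}\,N$ to any size $o(N^{d+1})$ improves the factor by at most $1$. For fixed $d$ and large $\lambda$, the bounds agree in the leading constant.

2. The instances in part (b) have $O(N)$ papers and reviewers. The lower bound is therefore also $\Omega(m^{d+1})$.

3. A deterministic algorithm that receives $B$ bits about $f$ has at most $2^B$ possible outputs on a given instance. Hence $(d+1)\log_2N-O(1)$ bits are needed for a factor below $r$, while $d\log_2N+O(\log\log N)$ bits suffice for $r+1$.
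\end{remarks}

Theorem~\ref{thm:main} is most informative when $r$ is large. The next theorem also covers factors close to $1$.

\begin{theorem}\label{thm:all}
Let $\lambda\ge2$ and $d\ge0$ be integers.

(a) We have $P_\lambda(N,\alpha)\le(N+1)^d+1$ whenever
\[
\alpha\ \ge\ \min\Big\{\frac{d+\lambda}{d+1},\ (15\lambda\ln\lambda)^{1/(d+1)}\Big\}.
\]

(b) Conversely, the following lower bounds hold.
\begin{itemize}
\item[(i)] Let $r>1$, $K_0=1$ and $K_{i+1}=\lceil rK_i\rceil$. If $K_d\max\{1,r-1\}\le\lambda-1$, then $P_\lambda(N,\alpha)=\Omega(N^{d+1})$ for every $1\le\alpha<r$.
\item[(ii)] Let $w\ge1$ be an integer and $\nu=\lfloor\log_2(\lambda-1)\rfloor$. Then $P_\lambda(N,\alpha)=\Omega(N^{w+\nu\lfloor w/2\rfloor})$ for every $1\le\alpha<1+1/w$.
\end{itemize}
\end{theorem}

\begin{corollary}\label{cor}
(a) For every $\alpha>1$, $P_2(N,\alpha)=\Theta\big(N^{\lceil1/(\alpha-1)\rceil-1}\big)$.

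(b) $P_3(N,\alpha)$ is $1$ for $\alpha\ge3$, is $\Theta(N)$ for $2\le\alpha<3$, and is $\Omega(N^2)$ for $\alpha<2$.

(c) For all $1<\alpha<\lambda$, $P_\lambda(N,\alpha)$ is $\Omega(N^{e_1})$ and $O(N^{e_2})$, where $e_1\ge\frac15\log_\alpha\lambda$ and $e_2\le5\log_\alpha\lambda$. For fixed $\alpha$, both exponents can be taken to be $(1+o(1))\log_\alpha\lambda$ as $\lambda\to\infty$.
\end{corollary}

\begin{remarks}
The additive term in Theorem~\ref{thm:main}(a) cannot be replaced by one that vanishes as $\lambda$ grows. Let $\lambda=x^2-x+1$ for an integer $x\ge2$. By Theorem~\ref{thm:all}(b)(i) with $r=x$ and $d=1$, every factor below $x$ needs $\Omega(N^2)$ candidates, and $x-\sqrt\lambda\to1/2$.
\end{remarks}

\subsection{Comparison to past literature}

\citet[Appendix A.3]{pr4a} show that their analysis is tight for their own algorithm on an instance with $\lambda=2$. Proposition~\ref{prop:first} applies to every $\lambda$ and every way of generating candidates. Corollary~\ref{cor}(c) adds that no list of size polynomial in $N$, with a degree independent of $\lambda$, achieves a factor $\lambda^{o(1)}$.

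The algorithm of \citet{garg} uses the numerical values $f(s_{ij})$ from the start, so our lower bounds do not apply to it. They do apply to any algorithm that sees only the order of the similarities, since its output is a portfolio of size one.

\section{Objective-score model}\label{sec:stat}

\subsection{Model setup}

We use the model of \citet[Section 6]{pr4a}. Paper $j$ has an unknown quality $\theta^*_j$. An assigned reviewer $i$ reports an independent score $y_{ij}\sim\mathcal N(\theta^*_j,h(s_{ij}))$, where $h:[0,1]\to(0,\infty)$ is nonincreasing. The goal is to recover the set of the top $k$ papers. Let $\mathcal F_k(\delta)$ be the set of quality vectors whose $k$-th and $(k+1)$-th largest entries differ by at least $\delta>0$.

The maximum likelihood estimate of $\theta^*_j$ is the precision-weighted mean of its scores. Its variance is the reciprocal of the value of paper $j$ under the transformation $f=1/h$. Hence
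\[
\sigma_*^2=1/\OPT_{1/h}
\]
is the smallest possible value of the largest variance. We require the candidates to be fixed before $h$ is known. Both the choice among them and the estimator may depend on $h$.

\subsection{Analysis}

\begin{theorem}\label{thm:stat}
(a) Let $\mathcal L$ be an $\alpha$-portfolio. For every $h$, it contains an assignment with the following property. For every $\epsilon\in(0,1)$ and
\[
\delta\ \ge\ 2\sigma_*\sqrt{\alpha\ln(m^2/\epsilon)},
\]
the maximum likelihood estimates recover the top $k$ papers with probability at least $1-\epsilon$ throughout $\mathcal F_k(\delta)$.

(b) Conversely, let $d\ge0$ be an integer with $r=\lambda^{1/(d+1)}\ge2$, and let $\gamma\in(0,1)$. For every sufficiently large $m$ divisible by $d+2$, there is an instance with $m$ papers and $N\le m+d+4$ with the following property. For every $\mathcal L\subseteq\mathcal A$ with $|\mathcal L|\le m^{(1-\gamma)(d+1)}$, there is a continuous, strictly decreasing $h$ such that, if $k\le m/2$ and
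\[
\delta\ \le\ \tfrac14\sigma_*\sqrt{\gamma\,r\ln m},
\]
then for every $A\in\mathcal L$ and every estimator, the error probability is at least $1/2$ at some point of $\mathcal F_k(\delta)$.
\end{theorem}

\begin{remarks}
1. If $h$ is known in advance, then part (a) with $\alpha=1$ shows that a separation of order $\sigma_*\sqrt{\ln m}$ suffices. For $d=0$, part (b) shows that a list of $m^{1-\gamma}$ candidates can need a separation larger by a factor of order $\sqrt\lambda$. The single assignment $A^\circ$ attains this order.

2. For general $d$, Theorem~\ref{thm:main}(a) shows that the loss of order $\lambda^{1/(2d+2)}$ in part (b) is also attained.

3. \citet[Corollary 2]{pr4a} prove that \algo{} is minimax optimal over certain classes of similarity matrices. There is no conflict with part (b), which compares against the best assignment for the given matrix.
\end{remarks}

\section{Proofs}\label{sec:proofs}

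\subsection{Proof of Proposition~\ref{prop:first}}

\textbf{Upper bound.} Let $s^\circ$ be the optimal value in the definition of $A^\circ$. Then $\Gamma_f(A^\circ)\ge f(s^\circ)$. Every assignment has a paper whose reviewers all have similarity at most $s^\circ$, so $\OPT_f\le\lambda f(s^\circ)$.

\medskip\noindent\textbf{Lower bound.} Let $\mu=1$, let $\Lambda\ge\max\{1,\ln\lambda\}$, and put $s_0=\exp(-\Lambda^{2m+1})$. One expert has similarity $1$ with every paper. Paper $j$ has one own reviewer of similarity $s_0\exp(\Lambda^{2j-1})$ and $\lambda-1$ own reviewers of similarity $s_0\exp(-\Lambda^{2j+1})$. All other similarities are $0$.

For $t\in[m]$, let $f_t(s)=s^{p_t}$ with $p_t=\Lambda^{-2t}$, and measure values in units of $f_t(s_0)$. The expert is worth at least $e^\Lambda\ge\lambda$. The own reviewers of paper $j$ are together worth
\[
\exp\big(\Lambda^{2(j-t)-1}\big)+(\lambda-1)\exp\big(-\Lambda^{2(j-t)+1}\big).
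\]
This is at least $\lambda$ for $j>t$, and at least $1+(\lambda-1)e^{-1/\Lambda}$ for $j<t$. Giving the expert to paper $t$ therefore shows that $\OPT_{f_t}\ge1+(\lambda-1)e^{-1/\Lambda}$.

Without the expert, paper $t$ has value at most $e^{1/\Lambda}+(\lambda-1)e^{-\Lambda}$. The ratio of the last two expressions tends to $\lambda$ as $\Lambda\to\infty$, so it exceeds $\alpha$ for large $\Lambda$. An $\alpha$-approximation for $f_t$ must then give the expert to paper $t$. Each assignment does this for at most one $t$. \qed

\subsection{Proof of Theorem~\ref{thm:main}}

The upper bound rests on two lemmas about the construction of Section~\ref{sec:steps}. We prove them in Sections~\ref{sec:count} and~\ref{sec:dominate}.

\begin{lemma}\label{lem:count}
The number of signatures is at most $2^{dH+1}(H+2)^{(d+1)Q}$.
\end{lemma}

\begin{lemma}\label{lem:dominate}
Let $f$ and $f'$ be normalized transformations with the same signature, and suppose that $(\tau_f,\beta_f)\le(\tau_{f'},\beta_{f'})$ lexicographically. Then for all levels $\ell_1,\dots,\ell_\lambda$,
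\[
\sum_{i=1}^\lambda f(\ell_i)<\lambda\quad\Longrightarrow\quad\sum_{i=1}^\lambda f'(\ell_i)<\lambda(r+1).
\]
\end{lemma}

\subsubsection{Proof of upper bound}

The case $d=0$ follows from Proposition~\ref{prop:first}(a), so let $d\ge1$. If $\OPT_f\in\{0,\infty\}$, the same proposition shows that $A^\circ$ is optimal. Otherwise, scale $f$ so that it is normalized, and let $f'$ be the transformation chosen for its signature.

Under $A_{f'}$, every paper has $f'$-value at least $\lambda(r+1)$. By Lemma~\ref{lem:dominate}, every paper then has $f$-value at least $\lambda=\OPT_f/(r+1)$. So $\mathcal L_d$ is an $(r+1)$-portfolio. The bound on its size follows from Lemma~\ref{lem:count}, because $2^H<2N$ and $(d+1)Q<\lambda\ln\lambda+d+1$.

\subsubsection{Proof of lower bound}

We apply Theorem~\ref{thm:all}(b)(i), which is proved independently below. Since $K_{i+1}\le rK_i+1$,
\begin{equation}\label{eq:K}
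K_d\le\frac{r^{d+1}-1}{r-1}.
\end{equation}
For $r=\lambda^{1/(d+1)}\ge2$, this gives $K_d\max\{1,r-1\}=K_d(r-1)\le\lambda-1$, as required. \qed

\subsubsection{Proof of Lemma~\ref{lem:count}}\label{sec:count}

We encode a signature by a list of labels and a bit string.

Each value $c\in\{0,\dots,(d+1)Q-1\}$ receives one of $H+2$ labels. The label is ``start'' if $c\in\{\varphi_f(0),\varphi_f(2^H)\}$. Otherwise, it is the greatest positive height of a steep block whose midpoint has value $c$. If there is no such block, the label is ``unused''.

Next, list the steep blocks of positive height by decreasing height, and from left to right within each height. For each block, write one bit that says whether $\varphi_f$ takes the same value at its midpoint and its right endpoint. Append $\tau_f\bmod2^{\eta_f}$ using $\eta_f$ bits.

Each height has at most $d$ steep blocks, and each height below $\eta_f$ has at most $d-1$. The length of the string is therefore at most
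\[
dH-\max\{\eta_f-1,0\}+\eta_f\ \le\ dH+1 .
\]
Pad it with zeros to length $dH+1$.

It remains to decode. We know that $\varphi_f(0)=0$, and $\varphi_f(2^H)$ is the largest value labeled ``start''. Now proceed by decreasing height. Consider a steep block of height $\eta\ge1$ whose endpoint values $c<c'$ are already known. By monotonicity, values in $(c,c')$ are taken only in the interior of this block. That interior contains neither $0$ nor $2^H$, no midpoint of a higher block, and only one midpoint of a block of height $\eta$.

Consequently, some value in $(c,c')$ has label $\eta$ if and only if the midpoint value lies in $(c,c')$, and in that case the two values are equal. If there is no such value, the midpoint value is $c$ or $c'$, and the bit of the block tells us which. We then know whether each half of the block is steep, and can continue.

This recovers the sketch and all steep blocks. It therefore recovers $\eta_f$, and the next $\eta_f$ bits give the residue. \qed

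\subsubsection{Proof of Lemma~\ref{lem:dominate}}\label{sec:dominate}

By induction on decreasing height, $f$ and $f'$ have the same steep blocks, and the endpoints of these blocks and of their halves are marked. In particular, $\eta_f=\eta_{f'}$. Write $\eta$ for this height and $\varphi$ for the common profile on the marked points. Let $\Delta=\tau_{f'}-\tau_f\ge0$.

Suppose that $\sum_if(\ell_i)<\lambda$. Then every $\ell_i$ is less than $\tau_f$. For a level $\ell<\tau_f$, put $y=\ell+2^H+1-\tau_f$. Since $\tau_{f'}\le N+1\le2^H+1$, we have $1\le y-\Delta\le y\le2^H$. The definition of the profiles gives
\begin{equation}\label{eq:profile}
b^{\varphi_f(y)}\le\max\{1,f(\ell)\},\qquad f'(\ell)<b^{\varphi_{f'}(y-\Delta)+1}.
\end{equation}

\medskip\noindent\textbf{Case 1: $\Delta=0$.}
We claim that $\varphi_{f'}(y)\le\varphi_f(y)+Q-1$. This is clear if $y$ is marked. Otherwise, start from the block $[0,2^H]$ and, while the current block is steep, pass to the half that contains $y$. The point $y$ stays in the interior because it is unmarked. We end at a block that is not steep and has marked endpoints. On this block, both profiles lie between the same two integers, which differ by at most $Q-1$. This proves the claim.

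If $f(\ell)\ge1$, then \eqref{eq:profile} and the claim give $f'(\ell)<b^Qf(\ell)=rf(\ell)$. If $f(\ell)<1$, then $\ell<\beta_f\le\beta_{f'}$, and so $f'(\ell)<1$. In either case $f'(\ell)\le rf(\ell)+1$. Summing over $\ell_1,\dots,\ell_\lambda$ gives $\sum_if'(\ell_i)<r\lambda+\lambda$.

\medskip\noindent\textbf{Case 2: $\Delta>0$.}
The residues agree, so $2^\eta$ divides $\Delta$. Hence $2^\eta\le\Delta\le N\le2^H$. Thus $\eta\le H$, and there are exactly $d$ steep blocks of height $\eta$. Call them $[x_1,x_1'],\dots,[x_d,x_d']$ from left to right, and put $x_0'=0$ and $x_{d+1}=2^H$. The rises between these blocks,
\[
c_i=\varphi(x_{i+1})-\varphi(x_i')\ge0\qquad(0\le i\le d),
\]
satisfy $\sum_ic_i\le(d+1)Q-1-dQ=Q-1$. Put
\[
v=b^{c_0+1},\qquad a=b^{Q-c_0}.
\]
Both numbers lie in $[b,r]$, and $av=br$. Expanding $(a-b)(v-b)\ge0$ gives $a+v\le r+b$.

Given $\ell$ and the corresponding $y$, let $i\in\{0,\dots,d\}$ be the largest index with $x_i'\le y$. Then $y-\Delta\le x_{i+1}$. Indeed, this is trivial for $i=d$, and for $i<d$ we have $y<x_{i+1}'=x_{i+1}+2^\eta$. By monotonicity,
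\[
\varphi_{f'}(y-\Delta)\le\varphi(x_{i+1}),\qquad\varphi_f(y)\ge\varphi(x_i').
\]
If $i=0$, call $\ell$ \emph{low}. For a low level, \eqref{eq:profile} gives $f'(\ell)<v$. If $i\ge1$, then $\varphi_f(y)\ge Q\ge1$, so $f(\ell)\ge1$. Since $c_i+1\le Q-c_0$, \eqref{eq:profile} then gives
\[
f'(\ell)<b^{c_i+1}f(\ell)\le af(\ell).
\]

If all of $\ell_1,\dots,\ell_\lambda$ are low, their total $f'$-value is less than $\lambda v\le\lambda r$. Otherwise at most $\lambda-1$ of them are low, and their total is less than
\[
a\lambda+(\lambda-1)v=\lambda(a+v)-v\le\lambda r+(\lambda-1)b\le\lambda(r+1),
\]
where the last step uses $b\le\lambda/(\lambda-1)$. \qed

\subsection{Proof of Theorem~\ref{thm:all}}

The lower bounds come from one construction. For $r>1$, an \emph{$r$-ladder} is a list of \emph{rungs} $(u_g,v_g,\kappa_g,z_g)$, $g\in[q]$, with the following properties.
\begin{itemize}
\item The open intervals $(u_g,v_g)\subset(0,\infty)$ are nonempty, bounded and pairwise disjoint.
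\item Each $z_g\ge0$ lies outside all of these intervals, and each $\kappa_g$ belongs to $[\lambda-1]$.
\item For every $g$, we have $\kappa_gu_g+z_g\le1$ and $\kappa_gv_g+z_g\ge r$.
\end{itemize}
For an integer $M\ge1$, let $\mathcal T$ be the set of vectors of $q$ nonnegative integers with sum $M$. Then
\begin{equation}\label{eq:T}
|\mathcal T|=\binom{M+q-1}{q-1}\ge\frac{M^{q-1}}{(q-1)!}.
\end{equation}
For $t\in\mathcal T$, let $W_t=\{(g,p)\in[q]\times[M]:p\le t_g\}$. These sets are distinct, and each has $M$ elements.

\begin{lemma}\label{lem:ladder}
Given an $r$-ladder with $q$ rungs and an integer $M\ge1$, there is an instance with paper set $[q]\times[M]$, $\lambda qM+M$ reviewers and at most $qM+q+2$ distinct similarities, together with finite transformations $f_t$ for $t\in\mathcal T$, such that:
\begin{itemize}
\item[(i)] $\OPT_{f_t}\ge r$ for every $t\in\mathcal T$;
\item[(ii)] for every $A\in\mathcal A$ there is a set $E(A)$ of at most $M$ papers such that, for every $t\in\mathcal T$, all papers in $W_t\setminus E(A)$ have $f_t$-value at most $1$ under $A$.
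\end{itemize}
\end{lemma}

We prove the lemma in Section~\ref{sec:ladder}.

\subsubsection{Proof of upper bound}

Fix a grid $0=x_0<x_1<\dots<x_{d+1}=1$. For $y\in[0,\infty]$, let $\langle y\rangle$ be the largest grid point not exceeding $y$. Suppose that for all $y_1,\dots,y_\lambda\in[0,\infty]$,
\begin{equation}\label{eq:grid}
\sum_i\langle y_i\rangle<1\quad\Longrightarrow\quad\sum_iy_i<\alpha .
\end{equation}
We show that there is an $\alpha$-portfolio with at most $(N+1)^d+1$ members.

As before, $A^\circ$ handles the case $\OPT_f\in\{0,\infty\}$. Scale every other $f$ so that $\OPT_f=\alpha$. Let $\ell_i(f)$ be the least level at which $f\ge x_i$, or $N+1$ if there is none. Classify the transformations by $(\ell_1(f),\dots,\ell_d(f))$. From each class choose an $f'$ that maximizes $\ell_{d+1}(f')$, and include $A_{f'}$.

Every $f$ in the class of $f'$ has $\ell_i(f)\le\ell_i(f')$ for all $i\in[d+1]$. Hence $f(\ell)\ge\langle f'(\ell)\rangle$ at every level. Each paper has $f'$-value at least $\alpha$ under $A_{f'}$, so \eqref{eq:grid} gives $\Gamma_f(A_{f'})\ge1$, as required.

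It remains to choose the grid. The premise of \eqref{eq:grid} implies that every $y_i$ is less than $1$.

\medskip\noindent\textbf{Uniform grid.} Let $x_i=i/(d+1)$. A rounded sum below $1$ is at most $d/(d+1)$, and each term loses less than $1/(d+1)$. So \eqref{eq:grid} holds with $\alpha=(d+\lambda)/(d+1)$.

\medskip\noindent\textbf{Geometric grid.} Let $L=\ln\lambda$, $a=(\lambda L+1)^{1/(d+1)}$ and $x_i=(a^i-1)/(\lambda L)$. Then $x_{i+1}=ax_i+(a-1)/(\lambda L)$. Hence $y<a\langle y\rangle+(a-1)/(\lambda L)$ for $y<1$, and \eqref{eq:grid} holds with $\alpha=a+(a-1)/L$. By Bernoulli's inequality, this number is at most $a^{1+1/L}$. Finally, $\lambda L+1\le\min\{2\lambda L,\lambda^2\}$, so
\[
\big(a^{1+1/L}\big)^{d+1}=(\lambda L+1)(\lambda L+1)^{1/L}\le2e^2\lambda L<15\lambda\ln\lambda .
\]

\subsubsection{Proof of lower bound}

Suppose that an $r$-ladder with $q$ rungs exists, and let $\alpha<r$. Apply Lemma~\ref{lem:ladder} with $M=\lfloor(N-2)/q\rfloor-1$. For each $t\in\mathcal T$, an $\alpha$-portfolio contains an assignment $A$ with $\Gamma_{f_t}(A)\ge r/\alpha>1$. By the lemma, $W_t\subseteq E(A)$. Since $|E(A)|\le M=|W_t|$, we get $E(A)=W_t$. Different vectors $t$ thus need different assignments, and \eqref{eq:T} gives $P_\lambda(N,\alpha)=\Omega(N^{q-1})$. We now exhibit the two ladders.

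\medskip\noindent\textbf{Part (i).} The sequence $K_i$ is strictly increasing. Take the $d+2$ rungs
\[
\Big(0,\frac1{K_d},\lambda-1,1\Big),\qquad\Big(\frac1{K_i},\frac1{K_{i-1}},K_i,0\Big)\ \text{ for }i\in[d],\qquad(1,r,1,0).
\]
The intervals are disjoint and contain neither $0$ nor $1$. We have $K_i\le K_d\le\lambda-1$. For every rung, $\kappa u+z=1$. The values of $\kappa v+z$ are $1+(\lambda-1)/K_d$, $K_i/K_{i-1}$ and $r$. Each is at least $r$.

\medskip\noindent\textbf{Part (ii).} Let $r=1+1/w$. Take the rung $(1,r,1,0)$ and the rungs
\[
\Big(\frac i{2^jw},\ \frac{i+1}{2^jw},\ 2^j,\ 1-\frac iw\Big),
\]
where either $j=\nu$ and $0\le i<w$, or $0\le j<\nu$ and $\lceil w/2\rceil\le i<w$.

The intervals with $j=\nu$ lie in $[0,2^{-\nu}]$, and those with $j<\nu$ lie in $[2^{-j-1},2^{-j}]$. So all intervals are disjoint. None of them contains a multiple of $1/w$. Also $2^j\le\lambda-1$, and every rung has $\kappa u+z=1$ and $\kappa v+z=r$. The number of rungs is $1+w+\nu\lfloor w/2\rfloor$. \qed

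\subsubsection{Proof of Lemma~\ref{lem:ladder}}\label{sec:ladder}

Let $R$ be the maximum of $r$ and all the numbers $v_g$ and $z_g$. For $0\le p\le M$, put
\[
x_{g,p}=u_g+\frac p{M+1}(v_g-u_g).
\]
Set $\mu=1$. There are $M$ experts, each with similarity $1$ to every paper. Paper $(g,p)$ has $\lambda$ own reviewers. Of these, $\kappa_g$ have similarity $x_{g,p}/R$ to it, one has similarity $z_g/R$, and the rest have similarity $0$. Own reviewers have similarity $0$ to all other papers. This gives at most $qM+q+2$ distinct values.

For $t\in\mathcal T$ and $x\in[0,R]$, define
\[
f_t(x/R)=\begin{cases}u_g&\text{if }u_g<x\le x_{g,t_g}\text{ for some }g,\\ v_g&\text{if }x_{g,t_g}<x<v_g\text{ for some }g,\\ x&\text{otherwise.}\end{cases}
\]
This function is nondecreasing, and it has $f_t(0)=0$, $f_t(z_g/R)=z_g$ and $f_t(1)=R\ge r$. The own reviewers of paper $(g,p)$ are together worth $\kappa_gu_g+z_g\le1$ if $(g,p)\in W_t$. Otherwise they are worth $\kappa_gv_g+z_g\ge r$.

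For (i), give each of the $M$ papers in $W_t$ one expert, and fill all other places with own reviewers. For (ii), let $E(A)$ be the set of papers that receive an expert under $A$. Any other paper obtains positive value only from its own reviewers. \qed

\subsection{Proof of Corollary~\ref{cor}}

For part (a), let $w=\lceil1/(\alpha-1)\rceil-1$, so that $\alpha\ge(w+2)/(w+1)$. Theorem~\ref{thm:all}(a) with $d=w$ gives the upper bound. The lower bound is trivial if $w=0$. If $w\ge1$, then $\alpha<1+1/w$, and Theorem~\ref{thm:all}(b)(ii) applies.

For part (b), the upper bounds are Proposition~\ref{prop:first}(a) and Theorem~\ref{thm:all}(a) with $d=1$. The lower bounds are Theorem~\ref{thm:all}(b)(i) with $(r,d)=(3,0)$ and $(r,d)=(2,1)$.

For part (c), Theorem~\ref{thm:all}(a) gives the exponent
\[
e_2=\lceil\log_\alpha(15\lambda\ln\lambda)\rceil-1 .
\]
This is at most $5\log_\alpha\lambda$, because $15\lambda\ln\lambda\le\lambda^5$. It is also $(1+o(1))\log_\alpha\lambda$ for fixed $\alpha$. For the lower bound, note that $\nu+1\ge\log_2\lambda$, and consider three ranges.
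\begin{itemize}
\item If $\alpha\ge2$, apply Theorem~\ref{thm:main}(b) with $d+1=\lceil\log_\alpha\lambda\rceil-1\ge\frac12\log_\alpha\lambda$.
\item If $3/2\le\alpha<2$, apply Theorem~\ref{thm:all}(b)(i) with $r=2$ and $d=\nu$. The exponent is at least $\log_2\lambda\ge\frac12\log_\alpha\lambda$.
\item If $\alpha<3/2$, apply Theorem~\ref{thm:all}(b)(ii) with $w=\lceil1/(\alpha-1)\rceil-1\ge2$. Here $w\ge\frac2{3(\alpha-1)}\ge\frac2{3\log_2\alpha}$. The exponent is at least $w(\nu+1)/3\ge\frac29\log_\alpha\lambda$.
\end{itemize}
Finally, fix $\alpha$ and any $r>\alpha$. By \eqref{eq:K}, Theorem~\ref{thm:all}(b)(i) applies whenever $r^{d+1}\le(\lambda-1)\min\{1,r-1\}$. This gives the exponent $\log_r\lambda-O(1)$ as $\lambda\to\infty$, and $r$ may be taken arbitrarily close to $\alpha$. \qed

\subsection{Proof of Theorem~\ref{thm:stat}}

\subsubsection{Proof of upper bound}

We follow \citet[Lemma 1]{pr4a}. Choose $A\in\mathcal L$ with $\Gamma_{1/h}(A)\ge\OPT_{1/h}/\alpha$. The estimates are independent, unbiased and Gaussian, with variances at most $\alpha\sigma_*^2$. A given top paper fails to outscore a given other paper with probability at most $\exp(-\delta^2/(4\alpha\sigma_*^2))\le\epsilon/m^2$. A union bound over these pairs proves the claim.

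\subsubsection{Proof of lower bound}

By \eqref{eq:K}, the ladder from the proof of Theorem~\ref{thm:all}(b)(i) exists for this $r$. It has $q=d+2$ rungs. Apply Lemma~\ref{lem:ladder} with $M=m/q$, and let $D=\lceil m^{\gamma/2}\rceil$.

\medskip\noindent\textbf{Choice of the noise function.}
Say that $A$ is \emph{close} to $t$ if $|W_t\setminus E(A)|<D$. If $A$ is close to both $t$ and $t'$, then $|W_t\cup W_{t'}|\le M+2D-2$. Since both sets have size $M$, it follows that $|t_g-t'_g|\le2D-2$ for every $g$. The last coordinate of $t$ is determined by the others, so $A$ is close to at most $(4D)^{d+1}$ vectors. For large $m$, \eqref{eq:T} gives
\[
|\mathcal L|(4D)^{d+1}\le8^{d+1}m^{(1-\gamma/2)(d+1)}<|\mathcal T| .
\]
Fix a vector $t$ to which no member of $\mathcal L$ is close. At $0$, at $1$ and at every similarity $s$ that occurs, define
\[
\frac1{h(s)}=f_t(s)+\frac{1+s}{2\lambda},
\]
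and interpolate $1/h$ linearly in between. Then $h$ is positive, continuous and strictly decreasing.

By Lemma~\ref{lem:ladder}(i), $\sigma_*^2\le1/r$, so the assumption on $\delta$ gives $\delta^2\le(\gamma\ln m)/16\le(\ln D)/8$. By Lemma~\ref{lem:ladder}(ii), every $A\in\mathcal L$ has at least $D$ papers whose total precision $\sum_{i\in\mathcal R_A(j)}1/h(s_{ij})$ is at most $2$.

\medskip\noindent\textbf{Reduction to testing.}
Fix $A\in\mathcal L$ and $D$ such papers. Also fix $k-1$ other papers, which is possible for large $m$ because $k\le m/2$. Under hypothesis $\ell\in[D]$, these $k-1$ papers and the $\ell$-th of the $D$ papers have quality $\delta$. All other papers have quality $0$. Every hypothesis lies in $\mathcal F_k(\delta)$, and recovering the top $k$ papers identifies $\ell$.

Two hypotheses differ on two papers, each of total precision at most $2$. The Kullback--Leibler divergence between their score distributions is therefore at most $2\delta^2\le(\ln D)/4$. Fano's inequality \citep{cover} states that any test among $D$ equally likely hypotheses with pairwise divergences at most $\xi$ errs with probability at least $1-(\xi+\ln2)/\ln D$. Here this bound is at least $3/4-\ln2/\ln D$, which is at least $1/2$ once $D\ge16$. \qed

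\section{Discussion}\label{sec:discussion}

A few candidate assignments can serve every reading of the similarities only at the ratio that \algo{} already attains. Better ratios require polynomially many candidates, and we have determined how the degree grows. An algorithm that aims for a better worst-case ratio with a short list must therefore use $f$ while it builds that list.

Several questions remain. The first is the exact exponent for $\lambda\ge3$, for instance when $\lambda=3$ and $\alpha<2$. A related question is whether the polylogarithmic factor in Theorem~\ref{thm:main}(a), whose degree is large, can be removed.

Second, our bounds are stated in terms of $N$, and our hard instances have $N=O(m)$. A dense matrix can have $nm$ distinct values, and we do not know the worst case as a function of $m$ alone.

Finally, Theorem~\ref{thm:stat} concerns assignments made in one round. A conference that reviews in two rounds could estimate the noise function from the first. It would be useful to know how much of the factor $\sqrt\lambda$ this recovers.

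\end{document}
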